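# On the Pontryagin maximum principle for elliptic optimal control problems with discontinuities at critical levels of the state

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Pontryagin maximum principle (PMP) is proved for semilinear elliptic problems with a scalar distributed control, where the cost functional and the nonlinearity may be discontinuous in the state. The control set is compact and the cost of the control is lower semi-continuous. The optimal state may have a set $\Sigma$ of critical points, including plateaus, on the singular levels of the data. It is assumed that the data are $C^1$ near the boundary values and that, near $\Sigma$, the control that keeps the state flat stays strictly between the extreme control values. Two classes of data are treated: data with finitely many singular levels, such as jumps, power-type cusps and $L^0$ terms, and arbitrary locally bounded Borel data with an autonomous state equation.

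A non-trivial, possibly abnormal, multiplier with an integrable adjoint is obtained. It satisfies the adjoint equation and the minimum condition outside $\Sigma$, and a conservation law across $\Sigma$ for an explicit class of deformations. In the Borel case this law may contain a defect measure. For a smooth monotone equation and a locally one-sided Lipschitz cost, a PMP on the whole domain is proved without the condition on the extreme control values. Applications include a bang-bang theorem for exact tracking and a finite perimeter theorem for threshold costs.

MSC2020: 35J61, 35R35, 49J52, 49K20, 49K30.

## 1 Introduction

The Pontryagin maximum principle (PMP) for partial differential equations (PDEs) treats the control and the state very differently. The control set need not be convex and the cost of the control may jump [10, 16], whereas the adjoint equation requires derivatives of the data with respect to the state [18, 22]. Breitenbach and Borzì [9] build their sequential quadratic Hamiltonian scheme on the first fact, with the aim of a general framework for non-convex and discontinuous cost functionals; see also [23]. Their theory ends where the non-smoothness passes to the state. In [9, Remark 10] they explain why the usual proof already fails for the term $|y-y_d|$ when $y=y_d$ on a set of positive measure. The purpose of this paper is to prove a PMP for costs and nonlinearities that need not even be continuous in the state, with such coincidence sets allowed.

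We have in mind the following problems, with homogeneous Dirichlet conditions, a compact control set and a lower semi-continuous $g$.

D.1) **Exact tracking problem.** For $s\in[0,1)$, with $|0|^0:=0$,
$$\min \int_\Omega |y-y_d|^s+g(u)\,dx\quad\text{subject to}\quad -\Delta y+y^3=u.$$

D.2) **Threshold problem.** For $\gamma>0$,
$$\min\ \gamma\,|\{y>\xi\}|+\int_\Omega \tfrac12(y-y_d)^2+g(u)\,dx\quad\text{subject to}\quad -\Delta y+y^3=u.$$

D.3) **Discontinuous state equation** (compare [2]).
$$\min \int_\Omega \tfrac12(y-y_d)^2+g(u)\,dx\quad\text{subject to}\quad -\Delta y=u+\kappa\,1_{\{y>\xi\}}.$$

D.4) **Borel problem.** For bounded Borel functions $h$ and $d$,
$$\min \int_\Omega h(y)+g(u)\,dx\quad\text{subject to}\quad -\Delta y+d(y)=u.$$

If the optimal state crosses every singular level with non-zero gradient, shape calculus suggests an adjoint equation with sources on the level surfaces. However, this transversality cannot be assumed. The cost in D.1) is designed to produce a plateau of $y-y_d$, and the cost in D.2) rewards states that touch the threshold without crossing it. Our subject is therefore the set $\Sigma$ of critical points of the optimal state that lie on singular levels.

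Earlier work covers several related situations. Lipschitz costs, monotone graphs and state constraints are treated by smoothing or penalisation in [4, 7, 8, 11]. With one independent variable, the DuBois-Reymond condition is known for very irregular autonomous Lagrangians [3, 12], and an indicator cost under weakened transversality is studied in [5]. With several variables, discontinuous integrands lead to free boundary problems [1]. The closest of these is the minimisation of $\int(\Delta y)^2\,dx+|\{y>0\}|$, see [13], for which M. Müller [19] proves transversality in two dimensions. There the control is unconstrained and has a quadratic cost, so the adjoint is a multiple of the control and its existence is not an issue. Katzourakis and Moser [17] construct a non-zero integrable multiplier for the minimisation of a supremal functional of $\Delta y$, with Cauchy data on a fixed $C^{1,1}$ boundary. With a compact control set and a discontinuous cost, the role of this boundary is played by $\Sigma$, which is unknown and has no a priori regularity.

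Our main result is Theorem 1. It assumes that the data are $C^1$ near the boundary values and that the control which keeps the state flat near $\Sigma$ stays strictly between the extreme control values. It applies to data with finitely many singular levels subject to a growth condition, and to arbitrary locally bounded Borel data if the state equation is autonomous. It gives a non-trivial multiplier with an integrable adjoint, the adjoint equation and the minimum condition outside $\Sigma$, and a conservation law across $\Sigma$ for a specified class of vector fields. Theorem 7 gives a PMP on the whole domain for a smooth monotone equation and a locally one-sided Lipschitz cost. It includes the $L^1$ tracking term, although for Lipschitz costs we claim nothing new.

The main observation is that one can move the control away from its bounds near $\Sigma$ without differentiating the data. A dilation of the domain, or a contraction of the state towards a singular level, reduces $|\Delta y|$ and changes the cost only to first order. This replaces the Slater condition and prevents the multiplier from concentrating entirely on $\Sigma$.

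Several tools are borrowed. Variations of the domain are classical [1, 3], and the use of dilations goes back to Pohozaev [21]. Multipliers in $(L^\infty)^*$ are used as in the theory of Dubovitskii and Milyutin; see [14]. Excluding concentration by a comparison function is related to [17, Lemma 8], and one of our cut-off arguments is in the spirit of [6]. Non-convex control costs are handled by convex integration with in-approximations [20].

As in [9], the existence of an optimal solution is assumed in the general theorems. We do not treat parabolic or bilinear problems. Problem P.6) of [9] is not covered in full either, since its nonlinearity $\max(0,y)$ has a kink at the boundary value.

In Section 2, we formulate the problem and state the main theorem. In Section 3, we construct the variations, and in Section 4 we prove the theorem. Section 5 deals with one-sided discontinuities, and Section 6 is a case study of D.1) to D.4). Two technical proofs are given in the Appendix, after the conclusion.

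## 2 General formulation of the optimal control problem

We consider
$$
\begin{aligned}
&\min_{y,u} J(y,u):=\int_\Omega \ell(x,y)+h(y)+g(u)\,dx\\
&\text{s.t. } -\Delta y+d(y)+k(x,y)=u \text{ a.e. in }\Omega,\quad y=y_0\text{ on }\partial\Omega,\quad u(x)\in K_U \text{ a.e.}
\end{aligned}\tag{1}
$$
A singular tracking term is brought into this form by taking $y-y_d$ as the state. We make the following assumptions.

A.1) $\Omega\subset\mathbb R^n$ is a bounded domain with $C^{1,1}$ boundary or a rectangular box, and $y_0\in C^2(\overline\Omega)$.

A.2) $K_U\subset\mathbb R$ is compact, $a:=\min K_U<b:=\max K_U$, and $g:K_U\to\mathbb R$ is lower semi-continuous.

A.3) $k,\ell\in C^1(\overline\Omega\times\mathbb R)$.

A.4) $d,h:\mathbb R\to\mathbb R$ are locally bounded Borel functions. Let $Z$ be the closed set of *singular levels*, that is, of the points that have no neighbourhood on which both $d$ and $h$ are $C^1$. Then $y_0(\partial\Omega)\cap Z=\emptyset$.

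For $1<s<\infty$, the Dirichlet Laplacian is an isomorphism from $W^{2,s}\cap W_0^{1,s}$ onto $L^s$ and from $W_0^{1,s}$ onto $W^{-1,s}$. This is the standard $L^s$ theory, see [15, Chapter 9]; for a box it follows by odd reflection. We fix $q>n+1$ and put $Y:=W^{2,q}(\Omega)\cap H_0^1(\Omega)$. A *state* is an element of $y_0+Y\subset C^1(\overline\Omega)$. For a state $y$, we write
$$N(y):=-\Delta y+d(y)+k(\cdot,y),\qquad F(y):=\int_\Omega\ell(x,y)+h(y)\,dx,$$
$$\Sigma(y):=\{x\in\overline\Omega \mid y(x)\in Z,\ \nabla y(x)=0\}.$$
The set $\Sigma(y)$ is a compact subset of $\Omega$, and $D^2y=0$ almost everywhere on it.

A pair $(y,u)$ is *admissible* if $y$ is a state and $u=N(y)\in K_U$ a.e. Unique solvability of the state equation is not required. An admissible pair $(\bar y,\bar u)$ is *optimal* if its cost is finite and minimal among the admissible pairs whose states lie in some $C^1(\overline\Omega)$-neighbourhood of $\bar y$. We fix such a pair and put
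$$\Sigma:=\Sigma(\bar y),\qquad O:=\Omega\setminus\Sigma,\qquad m:=d(\bar y)+k(\cdot,\bar y).$$
Thus $\Delta\bar y=m-\bar u$ is bounded, $\bar y\in W^{2,s}(\Omega)$ for all $s<\infty$, and $\bar u=m$ a.e. on $\Sigma$. Unless stated otherwise, $k_x$, $k_y$ and $\ell_y$ are evaluated at $(x,\bar y(x))$. Our qualification condition is

A.5) There is $\delta>0$ such that $a+\delta\le m\le b-\delta$ a.e. in the intersection of $O$ with a neighbourhood of $\Sigma$.

It can be checked on the data: it holds if $d(r)+k(x,r)$ stays in a compact subset of $(a,b)$ for $x\in\overline\Omega$ and $r$ in a neighbourhood of $Z$. We consider two cases.

C.1) The set $Z$ is finite, and for each $\xi\in Z$ we have $(r-\xi)d'(r)\to0$ and $(r-\xi)h'(r)=O(1)$ as $r\to\xi$.

C.2) The function $k$ does not depend on $x$. Nothing beyond A.4) is required of $d$ and $h$.

Next, we define the vector fields for which the conservation law is proved. We call $X\in C_c^\infty(\Omega;\mathbb R^n)$ *conformal near* $x_0$ if, in a neighbourhood of $x_0$, it is holomorphic ($n=2$) or $DX$ is a constant multiple of the identity ($n\ge3$). For $n=1$, every field is conformal.

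In case C.2), let $\mathcal X$ be the space of the fields that are conformal near every point of $\Sigma$. In case C.1), let $\mathcal X$ be the space of all $X\in C_c^\infty(\Omega;\mathbb R^n)$ that satisfy the following two conditions at every $x_0\in\Sigma$.

* $X$ is conformal near $x_0$, or $D^2\bar y$ is bounded near $x_0$.
* If $k$ depends on $x$, then $X$ vanishes near $x_0$, or $g$ is defined and $C^1$ on an open interval containing $m(x_0)$.

We put
$$\Lambda_0(X):=\int_\Omega\big(h(\bar y)+g(\bar u)\big)\operatorname{div}X-\ell_y\,X\cdot\nabla\bar y\,dx+\int_\Sigma g'(\bar u)\,k_x\cdot X\,dx,\tag{2}$$
where the last integrand is zero wherever $k_x\cdot X=0$. The Hamiltonian is
$$H(x,y,u,p):=\lambda_0\big(\ell(x,y)+h(y)+g(u)\big)+p\,\big(u-d(y)-k(x,y)\big).$$

**Theorem 1.** *Let $(\bar y,\bar u)$ be optimal, let A.1) to A.5) hold, and assume C.1) or C.2). Then there exist $\lambda_0\in\{0,1\}$ and $p\in L^1(O)$ with $(\lambda_0,p)\neq(0,0)$, and a finite measure $\nu\ge0$ on $\partial\Sigma$, with the following properties.*

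*(i) We have $p\in W^{1,s}_{\rm loc}(\overline\Omega\setminus\Sigma)$ for all $s<\infty$, $p=0$ on $\partial\Omega$, and*
$$\int_O\nabla p\cdot\nabla w+k_y\,p\,w+d'(\bar y)\,p\,\omega-d(\bar y)\operatorname{div}(pX)\,dx=\lambda_0\int_O\ell_y\,w+h'(\bar y)\,\omega-h(\bar y)\operatorname{div}X\,dx\tag{3}$$
*whenever $w=\omega+X\cdot\nabla\bar y$, where $\omega\in C_c^\infty(\Omega)$ is supported in $\{\bar y\notin Z\}$ and $X\in W^{1,q}(\Omega;\mathbb R^n)$ has compact support in $O$.*

*(ii) For almost all $x\in O$,*
$$H(x,\bar y,\bar u,p)=\min_{v\in K_U}H(x,\bar y,v,p).\tag{4}$$

*(iii) For all $X\in\mathcal X$,*
$$\int_O p\,\big(2DX:D^2\bar y+\Delta X\cdot\nabla\bar y+k_x\cdot X\big)\,dx+\int_{\partial\Sigma}\operatorname{div}X\,d\nu=\lambda_0\Lambda_0(X).\tag{5}$$

*(iv) In case C.1), we have $\nu=0$.*

*Remark 2.* By a partition of unity, every $w\in C_c^\infty(O)$ can be written as in (i). Hence (3) is a weak form of
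$$-\Delta p+\big(d'(\bar y)+k_y\big)p=\lambda_0\big(\ell_y+h'(\bar y)\big)\quad\text{in }O$$
in which $d$ and $h$ are not differentiated on the singular levels. Identity (5) is the conservation law. For an autonomous problem with $n=1$ and $\nu=0$, it expresses the constancy of the Hamiltonian of the associated first-order system. Since the fields in $\mathcal X$ may move $\Sigma$, it is the transmission condition on $\Sigma$. In case C.1), if $k$ is independent of $x$ and $D^2\bar y$ is bounded near $\Sigma$, it holds for all $X\in C_c^\infty(\Omega;\mathbb R^n)$. Example 9 shows that (5) does not follow from (3) and (4), and that (4) cannot be extended to $\Sigma$.

## 3 Variations of the domain and of the state

A *variation* is a pair $\theta=(X,\omega)$, where $X\in W^{2,q}(\Omega;\mathbb R^n)$ has compact support in $\Omega$ and $\omega\in Y$. If $\|X\|_{C^1}$ is small, then $\Phi:=\mathrm{id}+X$ is a diffeomorphism of $\overline\Omega$, and for a state $y$ we define the state
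$$y^\theta:=(y+\omega)\circ\Phi^{-1}.$$
With $B:=(I+DX)^{-1}$, the chain rule gives
$$\Delta_Xz:=\big(\Delta(z\circ\Phi^{-1})\big)\circ\Phi=BB^T:\Big(D^2z-\sum_{l=1}^n(B^T\nabla z)_l\,D^2X_l\Big).\tag{6}$$
Consequently,
$$N_\theta(y):=N(y^\theta)\circ\Phi=-\Delta_X(y+\omega)+d(y+\omega)+k(\Phi,y+\omega),\tag{7}$$
$$F(y^\theta)=\int_\Omega\big(\ell(\Phi,y+\omega)+h(y+\omega)\big)\det D\Phi\,dx.\tag{8}$$
The field $X$ does not enter the arguments of $d$ and $h$. The linearisation of (7) at $\theta=0$ is
$$\mathcal A_y\theta:=-\Delta\omega+\big(d'(y)+k_y(\cdot,y)\big)\omega+2DX:D^2y+\Delta X\cdot\nabla y+k_x(\cdot,y)\cdot X.$$
We only use functions $\omega$ that vanish on $\{y\in Z\}$, and we set $d'(y)\omega=h'(y)\omega=0$ there.

The first lemma converts an $L^q$ residual located away from $\Sigma(y)$ into a uniformly small one, without changing the state near $\Sigma(y)$. It is proved in Appendix A.

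**Lemma 3.** *Let $y$ be a state and let $E\subset\overline\Omega\setminus\Sigma(y)$ be compact. There are $C>0$ and compact sets $E_1\subset\Omega\setminus\Sigma(y)$ and $E_2\subset\{x\in\overline\Omega\mid y(x)\notin Z\}$ such that the following holds with variations satisfying $\operatorname{supp}X\subset E_1$ and $\operatorname{supp}\omega\subset E_2$.*

*(a) If $r\in L^q(\Omega)$ vanishes outside $E$, there is a variation $\theta$ with*
$$\|\theta\|_{W^{2,q}}+\|\mathcal A_y\theta+r\|_{L^\infty}\le C\|r\|_{L^q}.$$

*(b) Let $y_i$ be states with $y_i\to y$ in $W^{2,q}$, and let $r_i\rightharpoonup0$ in $L^q$ with $r_i=0$ outside $E$. For large $i$, there are variations $\theta_i$ such that*
$$\varepsilon_i:=\|\theta_i\|_{C^1}+\|N_{\theta_i}(y_i)-N(y_i)+r_i\|_{L^\infty}$$
*satisfies $\varepsilon_i\to0$ and $\varepsilon_i\le C\|r_i\|_{L^q}$.*

In (b), the state $y_i^{\theta_i}$ equals $y_i$ outside $E_1\cup E_2$ and converges to $y$ in $C^1$. Together with (8), this gives, for large $i$,
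$$\Sigma(y_i^{\theta_i})=\Sigma(y_i),\qquad |F(y_i^{\theta_i})-F(y_i)|\le C\varepsilon_i.\tag{9}$$

Let $G:[a,b]\to\mathbb R$ be the convex envelope of $g$. By A.2), $G$ is continuous, the set $K_0:=\{t\in K_U\mid g(t)=G(t)\}$ is closed and contains $a$ and $b$, and $G$ is affine on every component of $[a,b]\setminus K_0$. The usual relaxation by oscillating controls is not available, because an arbitrarily small perturbation of a plateau can change $F$ by a fixed amount. The next lemma, proved in Appendix B, performs the relaxation while leaving the state unchanged on $\Sigma(y)$.

**Lemma 4.** *Let $y$ be a state and $v:=N(y)$. Assume that $v\in K_U$ a.e. on $\Sigma(y)$ and that $a+\delta_0\le v\le b-\delta_0$ a.e. outside $\Sigma(y)$, for some $\delta_0>0$. For every $\varepsilon>0$, there is an admissible pair $(\tilde y,\tilde u)$ with $\|\tilde y-y\|_{C^1}\le\varepsilon$ and*
$$J(\tilde y,\tilde u)\le F(y)+\int_{\Sigma(y)}g(v)\,dx+\int_{\Omega\setminus\Sigma(y)}G(v)\,dx+\varepsilon.$$

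Now we define the variations of $\bar y$. In case C.1), we fix $\tau\in C^\infty(\mathbb R)$ with $\tau(r)=r-\xi$ near each $\xi\in Z$. In case C.2), we put $\tau:=0$. Let $\Theta$ be the linear space of the variations
$$\theta=(X,\omega)=\big(X_1+X_2,\ \omega_1+\varphi\,\tau(\bar y)\big),$$
where $X_1\in W^{2,q}$ has compact support in $O$, $X_2\in\mathcal X$, $\omega_1\in Y$ is supported in $\{\bar y\notin Z\}$, and $\varphi\in C_c^\infty(\Omega)$. We write $\mathcal A:=\mathcal A_{\bar y}$ and
$$\Lambda(\theta):=\Lambda_0(X)+\int_\Omega\big(\ell_y+h'(\bar y)\big)\omega\,dx.$$
Let $\mathcal V$ be the set of measurable functions $v:O\to[a,b]$.

**Lemma 5.** *For every $\theta\in\Theta$, the function $\mathcal A\theta\in L^q(\Omega)$ is bounded near $\Sigma$. If $\mathcal A\theta=v-\bar u$ a.e. in $O$, where $v\in\mathcal V$ takes its values in a compact subset of $(a,b)$, then*
$$\Lambda(\theta)+\int_O G(v)-g(\bar u)\,dx\ge0.$$

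*Proof.* For small $t>0$, let $y_t:=\bar y^{t\theta}$ and $\Phi_t:=\mathrm{id}+tX$.

*Step 1: expansion.* We claim that there is a neighbourhood $V$ of $\Sigma$ on which $\mathcal A\theta$ is bounded and for which
$$N_{t\theta}(\bar y)=\bar u+t\mathcal A\theta+r_t,\qquad\|r_t\|_{L^q(\Omega)}+\|r_t\|_{L^\infty(V)}=o(t).\tag{10}$$

In (7), the term with $k$ has a remainder that is $o(t)$ uniformly. The same holds for $d$. This is clear in case C.2). In case C.1), we have $|\omega|\le C\operatorname{dist}(\bar y,Z)$. Therefore, on the set where $\operatorname{dist}(\bar y,Z)\le\rho$, both $|d(\bar y+t\omega)-d(\bar y)|/t$ and $|d'(\bar y)\omega|$ are at most
$$C\sup\{\operatorname{dist}(r,Z)\,|d'(r)|\ \mid\ 0<\operatorname{dist}(r,Z)\le2\rho\},$$
which tends to zero with $\rho$. On the remaining set, the difference quotients converge uniformly. In the same way, the difference quotients of $h$ are bounded and converge pointwise to $h'(\bar y)\omega$.

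The expansion of $\Delta_{tX}(\bar y+t\omega)$ in $L^q$ follows from (6). Near a point $x_0\in\Sigma$, the field $X$ is smooth, and $\omega=\varphi\,(\bar y-\bar y(x_0))$ in case C.1), while $\omega=0$ in case C.2). Hence $\Delta\omega$ is bounded near $x_0$, and $D^2\omega$ is bounded there if $D^2\bar y$ is. If $X$ is conformal near $x_0$, then $BB^T$ is a multiple of the identity, so (6) contains the second derivatives of $\bar y+t\omega$ only through its Laplacian. In either situation, the expansion holds in $L^\infty$ near $x_0$. Compactness of $\Sigma$ gives (10).

The form of $\omega$ near $\Sigma$, and $C^1$-convergence elsewhere, show that $\Sigma(y_t)=\Phi_t(\Sigma)$. Since $\Delta y_t=0$ a.e. on this set,
$$N_{t\theta}(\bar y)=d(\bar y)+k(\Phi_t,\bar y)\quad\text{a.e. on }\Sigma.\tag{11}$$
Moreover, $y_t\to\bar y$ in $W^{2,q}$. Indeed, $(D^2y_t)\circ\Phi_t\to D^2\bar y$ in $L^q$, and $f\circ\Phi_t^{-1}\to f$ in $L^q$ for every $f\in L^q$.

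*Step 2: correction.* Along a sequence $t\downarrow0$, we apply Lemma 3(b) to the states $y_t$ and the residuals $(1_{\Omega\setminus V}\,r_t)\circ\Phi_t^{-1}$. These vanish outside a fixed compact subset of $\overline\Omega\setminus\Sigma$. Let $\hat y_t$ be the resulting states, and let $\Psi_t$ be $\Phi_t$ followed by the resulting diffeomorphism. By (9) and (10),
$$\Psi_t=\mathrm{id}+tX+o(t)\text{ in }C^1,\qquad\Sigma(\hat y_t)=\Psi_t(\Sigma),\qquad F(\hat y_t)=F(y_t)+o(t).$$
The function $v_t:=N(\hat y_t)\circ\Psi_t$ is given by (11) on $\Sigma$, and
$$v_t=(1-t)\bar u+t\,(v+o(1))\quad\text{uniformly on }O.$$
Thus, on $O$, the values of $v_t$ lie in a compact subset of $(a,b)$. Convexity and continuity of $G$ give
$$G(v_t)\le g(\bar u)+t\big(G(v)-g(\bar u)\big)+o(t)\quad\text{uniformly on }O.$$

On $\Sigma$, we have $v_t=\bar u$ if $k$ is independent of $x$, and always outside $\operatorname{supp}X$. In the remaining case, C.1) holds and $m$ is continuous on $\Sigma$. By the definition of $\mathcal X$, the function $g$ is then $C^1$ near the compact set $m(\Sigma\cap\operatorname{supp}X)$. Hence, in all cases,
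$$v_t\in K_U,\qquad g(v_t)=g(\bar u)+t\,g'(\bar u)\,k_x\cdot X+o(t)\quad\text{uniformly on }\Sigma.$$

*Step 3: comparison.* Lemma 4 applies to $\hat y_t$, and optimality yields
$$J(\bar y,\bar u)\le F(\hat y_t)+\int_\Sigma g(v_t)\det D\Psi_t\,dx+\int_OG(v_t)\det D\Psi_t\,dx.$$
We insert $\det D\Psi_t=1+t\operatorname{div}X+o(t)$, expand (8) by dominated convergence, and integrate the term $\ell\operatorname{div}X$ by parts. The right-hand side is then at most
$$J(\bar y,\bar u)+t\Big(\Lambda(\theta)+\int_OG(v)-g(\bar u)\,dx\Big)+o(t),$$
which proves the lemma. $\square$

## 4 Construction of the multiplier

*Proof of Theorem 1.* *Step 1: separation.* Let $\mathcal C\subset L^\infty(O)\times\mathbb R$ consist of the pairs $(\mathcal A\theta-(v-\bar u),c)$ with
$$\theta\in\Theta,\quad\mathcal A\theta\in L^\infty(O),\quad v\in\mathcal V,\quad c\ge\Lambda(\theta)+\int_OG(v)-g(\bar u)\,dx.$$
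This set is convex. It has interior points, as one sees by taking $\theta=0$, $v$ near $(a+b)/2$ and $c$ large.

The origin is not an interior point. Otherwise, let $e\in\mathcal C$ be given by $\theta=0$ and $v=(a+b)/2$. Then $e':=-\varepsilon e-(0,\varepsilon)\in\mathcal C$ for some $\varepsilon>0$. The convex combination
$$\frac{e'+\varepsilon e}{1+\varepsilon}=\Big(0,-\frac{\varepsilon}{1+\varepsilon}\Big)$$
is represented by a pair $(\theta,v)$ in which $v$ has values in a compact subset of $(a,b)$. This contradicts Lemma 5.

Hence there is a non-zero pair $(\pi,\lambda_0)\in L^\infty(O)^*\times\mathbb R$ with $\langle\pi,f\rangle\le\lambda_0c$ for all $(f,c)\in\mathcal C$. Necessarily $\lambda_0\ge0$, and we normalise so that $\lambda_0\in\{0,1\}$. Since $\theta$ ranges over a linear space, we obtain
$$\langle\pi,\mathcal A\theta\rangle=\lambda_0\Lambda(\theta)\quad\text{for all }\theta\in\Theta\text{ with }\mathcal A\theta\in L^\infty(O),\tag{12}$$
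$$\langle\pi,v-\bar u\rangle+\lambda_0\int_OG(v)-g(\bar u)\,dx\ge0\quad\text{for all }v\in\mathcal V.\tag{13}$$

*Step 2: the adjoint function.* Let $E\subset\overline\Omega\setminus\Sigma$ be compact and let $r\in L^\infty$ vanish outside $E$. Inserting the variation from Lemma 3(a) into (12) gives $|\langle\pi,r\rangle|\le C_E\|r\|_{L^q}$. Thus $\pi$ is represented on $E$ by a function in $L^{q'}(E)$. These functions define a single function $p$ on $O$, and $\int_O|p|\,dx\le\|\pi\|$.

The functional $\pi_s:=\pi-p\,dx$ vanishes on the functions that vanish near $\Sigma$, and hence on those that tend to zero uniformly at $\Sigma$. In particular, $\langle\pi_s,f\rangle$ is well defined for every $f$ that is bounded near $\Sigma$.

For $\theta\in\Theta$, put $r_j:=1_{\{|\mathcal A\theta|>j\}}\mathcal A\theta$. For large $j$, these functions vanish in a fixed neighbourhood of $\Sigma$, and they tend to zero in $L^q$. Let $\theta_j$ be the corresponding variations from Lemma 3(a). Then (12) applies to $\theta+\theta_j$, and in the limit
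$$\int_Op\,\mathcal A\theta\,dx+\langle\pi_s,\mathcal A\theta\rangle=\lambda_0\Lambda(\theta)\quad\text{for all }\theta\in\Theta.\tag{14}$$

*Step 3: the minimum condition.* In (13), we take $v$ equal to a rational number $t\in[a,b]$ on a measurable set at positive distance from $\Sigma$, and $v=\bar u$ elsewhere. Since $G(\bar u)\le g(\bar u)$ and $G$ is continuous, we obtain
$$\lambda_0g(\bar u)+p\,\bar u\le\lambda_0G(t)+p\,t\quad\text{for all }t\in[a,b],\text{ a.e. in }O.\tag{15}$$
This implies (4). It also shows that $\lambda_0g(\bar u)=\lambda_0G(\bar u)$ is bounded on $O$.

Next, we use a given $v\in\mathcal V$ on a neighbourhood of $\Sigma$ and $\bar u$ elsewhere, and we let the neighbourhood shrink to $\Sigma$. Then (13) gives $\langle\pi_s,v-\bar u\rangle\ge0$. By A.5), near $\Sigma$ we may take $v=m-\delta f$ with $|f|\le1$, or $v=\bar u+\varphi(m-\bar u)$ with $0\le\varphi\le1$. As $m-\bar u=\Delta\bar y$, this yields
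$$\delta\,\|\pi_s\|\le\langle\pi_s,\Delta\bar y\rangle,\qquad\langle\pi_s,\varphi\,\Delta\bar y\rangle\ge0\quad\text{for }0\le\varphi\in C(\overline\Omega).\tag{16}$$

*Step 4: the singular part in case C.2).* By (16), the formula
$$\int\varphi\,d\nu:=\tfrac2n\langle\pi_s,\varphi\,\Delta\bar y\rangle$$
defines a finite measure $\nu\ge0$, which is supported in $\partial\Sigma$. For $X\in\mathcal X$, we have $2DX:D^2\bar y=\frac2n\operatorname{div}X\,\Delta\bar y$ near $\Sigma$, and $\Delta X\cdot\nabla\bar y$ tends to zero at $\Sigma$. Therefore (14) with $\theta=(X,0)$ is (5).

Suppose that $\lambda_0=0$ and $p=0$. We choose $X\in\mathcal X$ with $X(x)=x$ near $\Sigma$. Then (5) gives $\nu=0$, and (16) gives $\pi_s=0$. Hence $(\pi,\lambda_0)=0$, which is impossible.

*Step 5: the singular part in case C.1).* Let $\varrho:=\operatorname{dist}(\cdot,\Sigma)$ and $R_j:=\{2^{-j-1}<\varrho<2^{-j}\}$. For large $j$, we choose $\varphi_j\in C_c^\infty(\Omega)$ with $0\le\varphi_j\le1$ such that
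$$\varphi_j=1\text{ on }\{\varrho\le2^{-j-1}\},\quad\varphi_j=0\text{ on }\{\varrho\ge2^{-j}\},\quad|\nabla\varphi_j|\le C2^j,\quad|\Delta\varphi_j|\le C4^j.$$
For $\theta_j:=(0,-\varphi_j\tau(\bar y))$, we have
$$\mathcal A\theta_j=\varphi_j\Big(\Delta\bar y-\big(d'(\bar y)+k_y\big)\tau(\bar y)\Big)+2\nabla\varphi_j\cdot\nabla\bar y+\tau(\bar y)\Delta\varphi_j.$$
By C.1), $\langle\pi_s,\mathcal A\theta_j\rangle=\langle\pi_s,\Delta\bar y\rangle$. The integrand of $\Lambda(\theta_j)$ is bounded and vanishes on $\Sigma$, so $\Lambda(\theta_j)\to0$. The integral over $O$ of $p$ times the first term of $\mathcal A\theta_j$ also tends to zero, by dominated convergence.

Since $\Delta\bar y$ is bounded, $\nabla\bar y$ has locally the modulus of continuity $Ct\log(1/t)$. On $R_j$, we therefore have $|\nabla\bar y|\le Cj2^{-j}$ and $|\tau(\bar y)|\le Cj4^{-j}$. Now (14) gives
$$|\langle\pi_s,\Delta\bar y\rangle|\le Cj\int_{R_j}|p|\,dx+o(1).$$
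The sets $R_j$ are disjoint and $p\in L^1(O)$. As $\sum1/j$ diverges, the right-hand side tends to zero along a subsequence. By (16), $\pi_s=0$. Hence $(\lambda_0,p)\ne(0,0)$, and (14) gives (5) with $\nu=0$.

*Step 6: regularity of $p$.* Consider a point of $\overline\Omega$ at which $\bar y\notin Z$. Near this point, (14) with $X=0$ says that $p\in L^{q'}$ is a very weak solution of a linear elliptic equation with bounded coefficients and zero Dirichlet data. Localising with smooth cut-off functions and applying the $L^s$ theory repeatedly, we obtain $p\in W^{1,s}$ there for all $s<\infty$, and $p=0$ on $\partial\Omega$.

Near any other point of $O$, there is a unit vector $e$ with $\gamma:=\partial_e\bar y>0$. Taking $X=we$ with a test function $w$ in (14) gives
$$\Delta(\gamma p)=\operatorname{div}\Big(2p\nabla\gamma-\lambda_0\big(h(\bar y)+g(\bar u)\big)e\Big)-p\,k_x\cdot e-\lambda_0\ell_y\gamma.$$
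Here $\nabla\gamma\in L^s$ for all $s<\infty$. Thus $p\in L^r_{\rm loc}$ with $r>1$ implies $\gamma p\in W^{1,r_1}_{\rm loc}$ for all $r_1<r$. Starting from $r=q'$ and using the Sobolev embedding finitely many times, we obtain the asserted regularity.

*Step 7: the adjoint equation.* For $X=0$, equation (3) follows from (14) by an integration by parts. It remains to consider $\omega=0$. By density, we may assume $X\in C_c^\infty(O;\mathbb R^n)$. With $w=X\cdot\nabla\bar y$, approximation of $\bar y$ by smooth functions shows that
$$\int_Op\,(2DX:D^2\bar y+\Delta X\cdot\nabla\bar y)\,dx=-\int_O\nabla p\cdot\nabla w\,dx+\int_O\big(d(\bar y)+k-\bar u\big)\operatorname{div}(pX)\,dx.\tag{17}$$

The function $\mathcal H(t):=\min_{v\in K_U}(\lambda_0g(v)+tv)$ is concave and Lipschitz, and $\mathcal H(p)=\lambda_0g(\bar u)+p\bar u$ by (4). Where $\mathcal H$ is differentiable at $p(x)$, we have $\mathcal H'(p(x))=\bar u(x)$. The exceptional values are countable, and $\nabla p=0$ a.e. on their preimage. Hence $\nabla\mathcal H(p)=\bar u\nabla p$, and
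$$\int_O\bar u\operatorname{div}(pX)\,dx=\int_O\big(p\bar u-\mathcal H(p)\big)\operatorname{div}X\,dx=-\lambda_0\int_Og(\bar u)\operatorname{div}X\,dx.$$
Furthermore, $\int_Ok\operatorname{div}(pX)\,dx=-\int_Op\,(k_x\cdot X+k_yw)\,dx$. We insert these two identities and (17) into (14). The terms with $g$ and $k_x$ cancel, and (3) remains. $\square$

For autonomous equations, the conservation law controls the whole multiplier by its values near $\partial\Omega$.

**Corollary 6.** *In Theorem 1, assume in addition that $k$ is independent of $x$ and that $a+\delta\le m\le b-\delta$ a.e. in $O$. Let $U:=\{x\in\Omega\mid\operatorname{dist}(x,\partial\Omega)<\rho\}$ with $\overline U\cap\Sigma=\emptyset$. Then*
$$\|p\|_{L^1(O)}+\nu(\partial\Sigma)\le C\big(\lambda_0+\|p\|_{L^\infty(U)}\big),$$
*with $C$ independent of the multiplier. In particular, $\lambda_0=1$ if $a<\bar u<b$ a.e. in $U$.*

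*Proof.* By (15) with $t=m-\delta\operatorname{sign}p$, we have $p\,\Delta\bar y\ge\delta|p|-C\lambda_0$. The estimate follows from (5) with a field that equals $x$ near $\Omega\setminus U$. If $\lambda_0=0$ and $a<\bar u<b$ a.e. in $U$, then $p=0$ in $U$ by (4). The estimate then gives $p=0$, which is excluded. $\square$

## 5 The PMP in the case of one-sided discontinuities

If the equation is smooth and $h$ is locally monotone up to a linear function, neither A.5) nor a restriction on the vector fields is needed.

**Theorem 7.** *Let $(\bar y,\bar u)$ be optimal, and let A.1) to A.4) hold with $d=0$ and $k$ non-decreasing in $y$. Assume that every real number has a neighbourhood on which $r\mapsto\sigma h(r)-cr$ is non-decreasing for some $\sigma\in\{-1,1\}$ and $c\in\mathbb R$. Then there are $\lambda_0\in\{0,1\}$ and a finite signed measure $\mu$ on $\Omega$, not both zero, with the following properties.*

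*(i) The solution $p\in W_0^{1,s}(\Omega)$, $s<n/(n-1)$, of $-\Delta p+k_yp=\lambda_0\ell_y+\mu$ satisfies (4) a.e. in $\Omega$.*

*(ii) In the sense of distributions in $\Omega$, we have $\mu\,\nabla\bar y=\lambda_0\nabla\big(h(\bar y)\big)$. In particular, $h(\bar y)\in BV(\Omega)$ if $\lambda_0=1$.*

*(iii) If $\sigma h(r)-cr$ is non-decreasing on an open interval $I$, then $\sigma\mu\ge\lambda_0c\,dx$ on $\{\bar y\in I\}$.*

*Proof.* Let $S\subset\Omega$ be the compact set of the points $x$ such that $h$ is not Lipschitz near $\bar y(x)$. On $S$, the sign $\sigma=\sigma(x)$ in the assumption is unique and locally constant. Hence
$$\mathcal W:=\{\omega\in C_0(\Omega)\mid\sigma\omega<0\text{ on }S\}$$
is a non-empty open convex cone.

Let $\omega\in\mathcal W$. The quotients $(h(z+t\omega')-h(z))/t$ are bounded from above, uniformly for $(z,\omega')$ near $(\bar y,\omega)$ in the supremum norm and small $t>0$. This follows from the one-sided condition near $S$ and from Lipschitz continuity elsewhere. We define
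$$h^\circ(r;e):=\limsup_{r'\to r,\ e'\to e,\ t\downarrow0}\frac{h(r'+te')-h(r')}{t},\qquad\Gamma(\omega):=\int_\Omega h^\circ(\bar y;\omega)\,dx\in[-\infty,\infty).$$
The functional $\Gamma$ is positively homogeneous, subadditive and locally bounded from above on $\mathcal W$. Therefore
$$\mathcal K:=\Big\{(w,c)\ \Big|\ w=\omega+X\cdot\nabla\bar y,\ \omega\in\mathcal W,\ X\in C_c^\infty(\Omega;\mathbb R^n),\ c>\Gamma(\omega)+\int_\Omega\ell_yw-h(\bar y)\operatorname{div}X\,dx\Big\}$$
is a convex cone with non-empty interior in $C_0(\Omega)\times\mathbb R$.

Let $(w,c)\in\mathcal K$ and $y_t=\bar y+tw+o(t)$ uniformly. With $z_t:=\bar y\circ(\mathrm{id}+tX)$, we have $y_t=z_t+t\omega_t$, where $\omega_t\to\omega$ uniformly. A change of variables gives
$$\int_\Omega h(z_t)\,dx=\int_\Omega h(\bar y)\,(1-t\operatorname{div}X)\,dx+o(t).$$
Applying Fatou's lemma to $(h(y_t)-h(z_t))/t$, we obtain
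$$\limsup_{t\downarrow0}\frac{F(y_t)-F(\bar y)}{t}<c.\tag{18}$$

Let $v:\Omega\to[a,b]$ be measurable, and let $w_v\in Y$ solve $-\Delta w_v+k_yw_v=v-\bar u$. The state equation is now smooth and monotone. Its solution map is therefore differentiable, and it maps weakly convergent sequences in $L^q$ to convergent sequences in $C^1$. We approximate $(1-t)\bar u+tv$ weakly by controls that oscillate between the neighbouring points of $K_0$. This gives admissible pairs $(y_t,u_t)$ with
$$y_t=\bar y+tw_v+o(t)\ \text{ in }C^1,\qquad\int_\Omega g(u_t)\,dx\le\int_\Omega(1-t)g(\bar u)+tG(v)\,dx+o(t).$$
By (18) and optimality, $\mathcal K$ does not meet the convex set of all $(w_v,c)$ with $c\le\int_\Omega g(\bar u)-G(v)\,dx$. This set contains the origin. By separation, there are a measure $\tilde\mu$ and $\lambda_0\in\{0,1\}$, not both zero, such that
$$\langle\tilde\mu,w\rangle\le\lambda_0c\ \text{ on }\mathcal K,\qquad\langle\tilde\mu,w_v\rangle+\lambda_0\int_\Omega G(v)-g(\bar u)\,dx\ge0\ \text{ for all }v.$$

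Put $\mu:=\tilde\mu-\lambda_0\ell_y\,dx$. Since $\langle\tilde\mu,w_v\rangle=\int_\Omega p\,(v-\bar u)\,dx$, the second inequality gives (i) as in Step 3 of Section 4. In the first inequality, $X$ ranges over a linear space, which gives (ii).

For (iii), let $\varphi\ge0$ be continuous with compact support in $\Omega\cap\{\bar y\in I\}$, and fix $\omega_0\in\mathcal W$. Then $\omega:=-\sigma\varphi+\varepsilon\omega_0\in\mathcal W$ and $\Gamma(\omega)\le-c\int\varphi\,dx+C\varepsilon$. We use the first inequality with $X=0$ and let $\varepsilon\downarrow0$. $\square$

By (iii), $\mu=\lambda_0h'(\bar y)\,dx$ wherever $h$ is $C^1$ near $\bar y(x)$. For $h(r)=|r|$, it gives $\lambda_0=1$ and a density with values in $[-1,1]$ on the coincidence set. This is the situation of [9, Remark 10] for a smooth state equation.

## 6 The PMP at critical levels: a case study

### 6.1 Application to exact tracking

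In D.1), let $y_d\in C^3(\overline\Omega)$ and take $z:=y-y_d$ as the state. Then
$$d=0,\quad k(x,z)=(z+y_d)^3-\Delta y_d,\quad h(z)=|z|^s,\quad Z=\{0\},$$
and C.1) holds. Theorem 1 applies to every optimal pair, for any $g$ as in A.2), provided that $y_d\ne0$ on $\partial\Omega$ and $a<y_d^3-\Delta y_d<b$ on $\overline\Omega$. These conditions hold for the data of [9, Section 5.4], namely the unit square, $y_d=\sin(2\pi x_1)\sin(2\pi x_2)+\frac8{10}$ and $K_U=[-100,100]$.

The next result is an elliptic counterpart of the bang-bang property of time-optimal controls.

**Corollary 8.** *Let $\Omega$ be as in A.1) with connected boundary. Let $y_d\in C^3(\overline\Omega)$ satisfy $y_d\ne0$ on $\partial\Omega$ and $a<-\Delta y_d<b$ on $\overline\Omega$. The problem*
$$\max\,|\{y=y_d\}|\quad\text{subject to}\quad-\Delta y=u,\quad y=0\text{ on }\partial\Omega,\quad a\le u\le b$$
*has a solution. Assume that the maximum is positive, let $(\bar y,\bar u)$ be any solution, and put $\Sigma=\{\bar y=y_d,\ \nabla\bar y=\nabla y_d\}$. Then $O=\Omega\setminus\Sigma$ is connected, and there is a non-zero harmonic function $p\in L^1(O)$, vanishing on $\partial\Omega$, such that $\bar u=a$ where $p>0$ and $\bar u=b$ where $p<0$. In particular, $\bar u\in\{a,b\}$ a.e. on $\{\bar y\ne y_d\}$.*

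*Proof.* The admissible states form a compact subset of $C(\overline\Omega)$, on which the objective is upper semi-continuous. Hence a solution exists.

Let $z:=\bar y-y_d$, and suppose that a component $U$ of $O$ satisfies $\overline U\subset\Omega$. Then $z$ and $\nabla z$ vanish on $\partial U$, so $1_Uz\in W^{2,q}(\Omega)$. The state $\bar y-1_Uz$ is admissible. Its coincidence set has larger measure, because $z\not\equiv0$ in $U$. This is impossible. Since a thin collar of $\partial\Omega$ is connected and lies in $O$, the set $O$ is connected.

We apply Theorem 1 in case C.1) with $k=-\Delta y_d$, $h=1_{\mathbb R\setminus\{0\}}$ and $d=\ell=g=0$. Since $h(z)=1$ a.e. in $O$, equation (3) says that $p$ is harmonic in $O$. If $p=0$, then $\lambda_0=1$, and (5) with $X(x)=x$ near $\Sigma$ gives
$$0=\int_O\operatorname{div}X\,dx=-n|\Sigma|.$$
But $|\Sigma|=|\{z=0\}|>0$. Hence $p\ne0$, its zero set is a null set, and (4) gives the assertion. $\square$

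**Example 9.** Let $\Omega=(0,3)$, $y_0=\frac12$, $d=k=\ell=0$, $h=1_{\mathbb R\setminus\{0\}}$, $K_U=[-1,1]$ and $g(u)=\frac12(1-|u|)$.

If an admissible state satisfies $y(x_0)=y'(x_0)=0$, then $|y''|\le1$ forces $x_0\in[1,2]$. Thus $|\{y=0\}|\le1$. The integrand of $J$ equals $\frac12$ a.e. on $\{y=0\}$ and is at least $1$ elsewhere, so $J\ge\frac52$. This value is attained by $\bar y(x)=\frac12\operatorname{dist}(x,[1,2])^2$, for which $\Sigma=[1,2]$.

By (3), $p(x)=cx$ on $(0,1)$. For $X$ supported in $(0,2)$, identity (5) reads $cX(1)=\frac12\lambda_0X(1)$, so $c=\frac12\lambda_0$. The same argument applies on $(2,3)$. Therefore $\lambda_0=1$ and $p=\frac12\operatorname{dist}(\cdot,\partial\Omega)$ on $O$.

The pair $(\lambda_0,p)=(1,0)$ satisfies (3) and (4) but not (5). On $\Sigma$, the control $\bar u=0$ does not minimise $g(v)+tv$ for any $t\in\mathbb R$. Hence no extension of $p$ satisfies (4) there.

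### 6.2 Application to a threshold cost

**Corollary 10.** *In D.2), let $y_d\in C^1(\overline\Omega)$ and $\xi\ne0$, and let A.1) and A.2) hold. If $(\bar y,\bar u)$ is optimal and $\bar u$ is not identically $a$, then Theorem 7 holds with $\lambda_0=1$, and the set $\{\bar y>\xi\}$ has finite perimeter in $\Omega$.*

*Proof.* By Theorem 7(iii), $\mu\ge0$. If $\lambda_0=0$, then $\mu\ne0$ and $p>0$ a.e. by the strong maximum principle, so $\bar u\equiv a$. Hence $\lambda_0=1$, and Theorem 7(ii) gives $\gamma\,\nabla1_{\{\bar y>\xi\}}=\mu\nabla\bar y$, which is a finite measure. $\square$

The level $\xi$ is allowed to be a critical value of $\bar y$.

### 6.3 Application to discontinuous equations and Borel data

In D.3), let $y_d\in C^1(\overline\Omega)$ and $\xi\ne0$, and assume that $0$ and $-\kappa$ lie in $(a,b)$. Then A.5) and C.1) hold. By the divergence theorem, (3) becomes
$$-\Delta p-\frac{\kappa\,p}{|\nabla\bar y|}\,\mathcal H^{n-1}\llcorner\{\bar y=\xi\}=\lambda_0(\bar y-y_d)\quad\text{in }O,$$
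where $\mathcal H^{n-1}$ is the Hausdorff measure. The conservation law holds with $\nu=0$. Both signs of $\kappa$ are allowed, including the one for which the state equation may have several solutions.

In D.4), assume that $d$ and $h$ are $C^1$ near $0$ and that $a<\inf d\le\sup d<b$. Then A.5) and C.2) hold, and Theorem 1 and Corollary 6 apply to every optimal pair. Outside a neighbourhood of $0$, the functions $d$ and $h$ may be discontinuous everywhere. If $\lambda_0=1$ and $g$ is strongly convex on $K_U=[a,b]$, then (4) makes $\bar u$ a Lipschitz function of $p$. The optimal control is then locally Hölder continuous in $\overline\Omega\setminus\Sigma$ with every exponent below one.

## Conclusion

A Pontryagin maximum principle was proved for elliptic problems whose data are discontinuous in the state, with critical points and plateaus of the optimal state allowed on the singular levels. Under A.1) to A.5), it covers finitely many singular levels as in C.1) and, for autonomous state equations, arbitrary locally bounded Borel data. For smooth monotone equations with one-sided discontinuities of the cost, a principle on the whole domain was obtained. We have not determined whether the defect measure can be non-zero in the Borel case, or whether the conservation law holds for non-conformal fields at points of $\Sigma$ near which the Hessian of the state is unbounded.

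## A Proof of Lemma 3

*Step 1: reduction to a scalar unknown.* We choose a smooth vector field $\mathbf e$ with compact support $E_1\subset\Omega\cap\{\nabla y\ne0\}$ and a smooth function $\beta$ on $\overline\Omega$ with support $E_2\subset\{y\notin Z\}$, such that $\beta-\mathbf e\cdot\nabla y>0$ on a compact neighbourhood $E'$ of $E\cup\partial\Omega$ in $\overline\Omega$. To this end, we take $(\mathbf e,\beta)=(0,1)$ near points with $y\notin Z$, take $(\mathbf e,\beta)=(-\nabla y(x_0),0)$ near the other points $x_0\in E$, and use a partition of unity.

We look for $\theta=(w\mathbf e,w\beta)$ with $w\in Y$ vanishing outside $E'$. Let $\hat w:=(w,\nabla w)$, and let $z$ be a state close to $y$ in $W^{2,q}$. By (6),
$$\Delta_{w\mathbf e}(z+w\beta)=BB^T:D^2z+\big(\beta-\mathbf e\cdot B^T\nabla(z+w\beta)\big)\,BB^T:D^2w+O(|\hat w|).$$
The matrix $B$ is a smooth function of $(x,\hat w)$ and equals $I$ for $\hat w=0$. The terms with $d$ and $k$ in (7) change by $O(|w|)$, by the choice of $E_2$. Taylor's formula gives
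$$N(z)-N_\theta(z)=\gamma_z\Delta w+\mathbf b_z\cdot\nabla w+c_zw+P[\hat w]:D^2w+Q[\hat w,\hat w]:D^2z+O(|\hat w|).\tag{19}$$
Here $\gamma_z:=\beta-\mathbf e\cdot\nabla z$, and $\mathbf b_z,c_z\in L^q$ are linear in $D^2z$ with smooth coefficients. The matrices $P[\cdot]$ and $Q[\cdot,\cdot]$ are linear and bilinear, with coefficients that are smooth functions of $(x,\nabla z,\hat w)$ for small $\hat w$. The $O$-terms are bounded pointwise, uniformly in $z$.

*Step 2: the linear operators.* Let $\gamma_0:=\frac12\min_{E'}\gamma_y$ and
$$L_z:=\max(\gamma_z,\gamma_0)\,\Delta+\mathbf b_z\cdot\nabla:\ Y\to L^q(\Omega).$$
For $z$ near $y$, the leading coefficient equals $\gamma_z$ on $E'$. The operator $L_y$ is a compact perturbation of an isomorphism. It is injective by the Aleksandrov maximum principle [15, Theorem 9.1], which holds for $W^{2,n}$ solutions of uniformly elliptic equations with drift in $L^n$. Hence $L_y$ is an isomorphism.

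We choose $c'\in L^\infty$ so close to $c_y$ in $L^q$ that $M_z:=L_z+c_z-c'$ is an isomorphism for $z=y$. Then $L_z^{-1}$ and $M_z^{-1}$ exist and depend continuously on $z$ near $y$.

*Step 3: an adapted cut-off function.* A smooth cut-off function $\eta$ would produce the unbounded error $\mathbf b_z\cdot\nabla\eta$. To avoid it, let $\zeta$ be smooth with $\zeta=0$ near $E\cup\partial\Omega$ and $\zeta=1$ outside $E'$. Since $L^\infty$ is dense in $L^q$, there is $f\in L^\infty$ with $\|L_y^{-1}f-\zeta\|_{L^\infty}<\frac14$. Let $\chi$ be smooth with $\chi=1$ on $(-\infty,\frac13]$ and $\chi=0$ on $[\frac23,\infty)$, and put
$$\zeta_z:=L_z^{-1}f,\qquad\eta=\eta_z:=\chi(\zeta_z).$$
For $z$ near $y$, we have $\eta=1$ on $E$ and $\eta=0$ outside $E'$. The function $\eta_z\in W^{2,q}$ depends continuously on $z$. Moreover,
$$L_z\eta=\chi'(\zeta_z)f+\chi''(\zeta_z)\max(\gamma_z,\gamma_0)|\nabla\zeta_z|^2$$
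is bounded, uniformly in $z$.

We set $w:=\eta^2\varphi$ with $\varphi\in Y$. Then $\hat w=\eta\tilde\varphi$, where $\tilde\varphi:=(\eta\varphi,\ 2\varphi\nabla\eta+\eta\nabla\varphi)$. Up to terms that are pointwise $O(\|\varphi\|_{C^1})$, we have
$$L_zw+c_zw=\eta^2M_z\varphi,\qquad D^2w=\eta\,(\eta D^2\varphi+2\varphi D^2\eta).$$
Thus every possibly unbounded term in (19) contains the factor $\eta^2$:
$$N(z)-N_\theta(z)=\eta^2\Big\{M_z\varphi+P[\tilde\varphi]:(\eta D^2\varphi+2\varphi D^2\eta)+Q[\tilde\varphi,\tilde\varphi]:D^2z\Big\}+O(\|\varphi\|_{C^1}).\tag{20}$$
The same calculation for the linearisation gives $-\mathcal A_y\theta=\eta^2M_y\varphi+O(\|\varphi\|_{C^1})$. Since $\eta^2r=r$, the choice $\varphi=M_y^{-1}r$ proves (a).

*Step 4: the nonlinear equation.* For (b), we take $z=y_i$ and make the expression in braces in (20) equal to $r_i$. Fix $0<\alpha<1-n/q$, so that $Y$ embeds compactly into $C^{1,\alpha}(\overline\Omega)$. Let $\mathcal B$ be the closed ball of small radius $\varepsilon$ in $C^{1,\alpha}(\overline\Omega)$. It is convex and compact in $C^1(\overline\Omega)$.

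For $\psi\in\mathcal B$, we evaluate the coefficients of $P$ and $Q$ at $w=\eta^2\psi$ and define
$$M_{i,\psi}:=M_{y_i}+\eta P[\tilde\psi]:D^2,\qquad T_i\psi:=M_{i,\psi}^{-1}\Big(r_i-2\psi P[\tilde\psi]:D^2\eta-Q[\tilde\psi,\tilde\psi]:D^2y_i\Big).$$
For small $\varepsilon$ and large $i$, the inverses exist and are uniformly bounded. They depend continuously in operator norm on $(y_i,\psi)\in W^{2,q}\times C^1$. Hence $T_i$ is continuous in $C^1$, and
$$\|T_i\psi\|_{C^{1,\alpha}}\le\epsilon_i+C\|\psi\|_{C^1}^2,\qquad\epsilon_i:=\sup_{\psi\in\mathcal B}\|M_{i,\psi}^{-1}r_i\|_{C^{1,\alpha}}\le C\|r_i\|_{L^q}.$$

We have $\epsilon_i\to0$. Indeed, any sequence $\psi_i\in\mathcal B$ has a subsequence that converges in $C^1$. Along it, the operators $M_{i,\psi_i}^{-1}$ converge in norm. Thus $M_{i,\psi_i}^{-1}r_i$ tends to zero weakly in $Y$ and strongly in $C^{1,\alpha}$.

We fix $\varepsilon$ with $C\varepsilon\le\frac12$. For large $i$, the map $T_i$ sends $\mathcal B$ into itself. By Schauder's theorem, it has a fixed point $\varphi_i\in Y$, and $\|\varphi_i\|_{C^{1,\alpha}}\le2\epsilon_i$. Now (b) follows from (20). $\square$

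## B Proof of Lemma 4

We first note that, for states $y^j$ and $\tilde y$,
$$y^j\to\tilde y\text{ in }C^1\quad\Longrightarrow\quad d(y^j)\to d(\tilde y),\ \ h(y^j)\to h(\tilde y)\ \text{ in }L^1(\Omega\setminus\Sigma(\tilde y)).\tag{21}$$
The argument uses only that the functions are $C^1$. On $\{\tilde y\notin Z\}$, the claim follows from continuity. The set $\Omega\cap\{\nabla\tilde y\ne0\}$ is covered by countably many cubes, on each of which one partial derivative of $\tilde y$, and hence of $y^j$ for large $j$, is bounded away from zero. On such a cube, Fubini's theorem and a change of variables give
$$\int|f(y^j)|+|f(\tilde y)|\,dx\le C\int_{-R}^R|f(r)|\,dr$$
for all Borel functions $f$, where $R$ bounds all the states. We apply this to the difference between $d$, or $h$, and a continuous function that is close to it in $L^1(-R,R)$. Since $d$ and $h$ are locally bounded, (21) follows.

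Let $O_y:=\Omega\setminus\Sigma(y)$. For $z\in C^1(\overline\Omega)$, put $\varrho_z:=|\nabla z|+\min(1,\operatorname{dist}(z,Z))$, so that $\Sigma(z)=\{\varrho_z=0\}$. Starting from $y^0:=y$, we construct states $y^j$ and numbers $\delta_j>0$. With $v^j:=N(y^j)$ and $D_j:=\int_{O_y}\operatorname{dist}(v^j,K_0)\,dx$, they will satisfy, for $j\ge1$,

1. $y^j=y$ near $\Sigma(y)$, $\ \varrho_{y^j}\ge(1-2^{-j})\varrho_{y^{j-1}}$, and $\|y^j-y^{j-1}\|_{C^1}\le2^{-j}\varepsilon$;
2. $a+\delta_j\le v^j\le b-\delta_j$ a.e. in $O_y$, and $D_j\le2^{-j}$;
3. $\|v^j-v^{j-1}\|_{L^1}\le2D_{j-1}+2^{-j}$;
4. $F(y^j)+\int_{O_y}G(v^j)\,dx\le F(y^{j-1})+\int_{O_y}G(v^{j-1})\,dx+2^{-j}\varepsilon$.

Suppose that $y^{j-1}$ is given. We choose $\delta_j\le\delta_{j-1}/2$ and a compact set $E\subset O_y$ with
$$3\delta_j|\Omega|+(b-a)|O_y\setminus E|<2^{-j}.$$
Let $K_j$ be the projection of $K_0$ onto $I_j:=[a+2\delta_j,b-2\delta_j]$. It contains the end points of $I_j$, and its points are within $2\delta_j$ of $K_0$. For $t\in I_j$, we have $\operatorname{dist}(t,K_j)\le\operatorname{dist}(t,K_0)$.

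On $E$, let $v^-\le v^{j-1}\le v^+$ be the neighbouring points of $K_j$, and write $v^{j-1}=\alpha v^++(1-\alpha)v^-$ with a measurable $\alpha:E\to[0,1]$. The function $G$ is affine on $[v^-,v^+]$. We choose sets $A_i\subset E$ whose characteristic functions converge weakly-$*$ to $\alpha$. We define $v_i:=v^+$ on $A_i$, $v_i:=v^-$ on $E\setminus A_i$, and $v_i:=v^{j-1}$ elsewhere. Then
$$v_i\rightharpoonup v^{j-1}\text{ in }L^q,\qquad\int_{O_y}G(v_i)\,dx\to\int_{O_y}G(v^{j-1})\,dx,$$
$$\|v_i-v^{j-1}\|_{L^1}\to\int_E2\alpha(1-\alpha)(v^+-v^-)\,dx\le2D_{j-1}.$$

We apply Lemma 3(b) to the constant sequence $y^{j-1}$ and to $r_i:=v^{j-1}-v_i$. It gives states $z_i$ that agree with $y^{j-1}$ outside a fixed compact subset of $\overline\Omega\setminus\Sigma(y)$ and converge to $y^{j-1}$ in $C^1$. They satisfy $F(z_i)\to F(y^{j-1})$ and
$$N(z_i)=(v_i+e_i)\circ\Phi_i^{-1},\qquad\|e_i\|_{L^\infty}\to0,\qquad\Phi_i\to\mathrm{id}\text{ in }C^1,\qquad\Phi_i(O_y)=O_y.$$
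Since $v^{j-1}\circ\Phi_i^{-1}\to v^{j-1}$ in $L^1$ and $G$ is uniformly continuous, the state $y^j:=z_i$ has properties 1 to 4 for large $i$.

By 1 to 3, $y^j\to\tilde y$ in $C^1$ and $v^j\to\tilde u$ in $L^1$. On $\Sigma(y)$, we have $\tilde y=y$, $\nabla\tilde y=0$ and $\tilde u=v$. On $O_y$, we have $\tilde u\in K_0$ a.e. Since $\prod_j(1-2^{-j})>0$, property 1 also gives $\Sigma(\tilde y)=\Sigma(y)$.

By (21), $d(y^j)\to d(\tilde y)$ and $h(y^j)\to h(\tilde y)$ in $L^1(\Omega)$. Therefore $-\Delta\tilde y=\tilde u-d(\tilde y)-k(\cdot,\tilde y)$ is bounded, so $\tilde y$ is a state and $(\tilde y,\tilde u)$ is admissible. Finally, $g(\tilde u)=G(\tilde u)$ a.e. in $O_y$, and summing the inequalities in 4 proves the lemma. $\square$

## References

[1] H. W. Alt and L. A. Caffarelli. Existence and regularity for a minimum problem with free boundary. *Journal für die reine und angewandte Mathematik*, 325:105–144, 1981.

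[2] A. Ambrosetti and R. E. L. Turner. Some discontinuous variational problems. *Differential and Integral Equations*, 1:341–349, 1988.

[3] L. Ambrosio, O. Ascenzi, and G. Buttazzo. Lipschitz regularity for minimizers of integral functionals with highly discontinuous integrands. *Journal of Mathematical Analysis and Applications*, 142:301–316, 1989.

[4] V. Barbu. *Optimal Control of Variational Inequalities*. Pitman, 1984.

[5] T. Bayen, K. Boumaza, and A. Rapaport. Necessary optimality condition for the minimal time crisis relaxing transverse condition via regularization. *ESAIM: Control, Optimisation and Calculus of Variations*, 27, 2021.

[6] L. Bers. An approximation theorem. *Journal d'Analyse Mathématique*, 14:1–4, 1965.

[7] J. F. Bonnans and E. Casas. An extension of Pontryagin's principle for state-constrained optimal control of semilinear elliptic equations and variational inequalities. *SIAM Journal on Control and Optimization*, 33:274–298, 1995.

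[8] J. F. Bonnans and D. Tiba. Pontryagin's principle in the control of semilinear elliptic variational inequalities. *Applied Mathematics and Optimization*, 23:299–312, 1991.

[9] T. Breitenbach and A. Borzì. On the SQH scheme to solve nonsmooth PDE optimal control problems. *Numerical Functional Analysis and Optimization*, 40:1489–1531, 2019.

[10] E. Casas and D. Wachsmuth. Analysis of optimal control problems with an $L^0$ term in the cost functional. arXiv:2002.04921, 2020.

[11] C. Christof, C. Meyer, S. Walther, and C. Clason. Optimal control of a non-smooth semilinear elliptic equation. *Mathematical Control and Related Fields*, 8:247–276, 2018.

[12] G. Dal Maso and H. Frankowska. Autonomous integral functionals with discontinuous nonconvex integrands: Lipschitz regularity of minimizers, DuBois-Reymond necessary conditions, and Hamilton-Jacobi equations. *Applied Mathematics and Optimization*, 48:39–66, 2003.

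[13] S. Dipierro, A. Karakhanyan, and E. Valdinoci. A free boundary problem driven by the biharmonic operator. arXiv:1808.07696, 2018.

[14] A. V. Dmitruk. On the development of Pontryagin's maximum principle in the works of A. Ya. Dubovitskii and A. A. Milyutin. *Control and Cybernetics*, 38:923–957, 2009.

[15] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[16] K. Ito and K. Kunisch. Optimal control with $L^p(\Omega)$, $p\in[0,1)$, control cost. *SIAM Journal on Control and Optimization*, 52:1251–1275, 2014.

[17] N. Katzourakis and R. Moser. Existence, uniqueness and structure of second order absolute minimisers. *Archive for Rational Mechanics and Analysis*, 231:1615–1634, 2019.

[18] X. Li and J. Yong. *Optimal Control Theory for Infinite Dimensional Systems*. Birkhäuser, 1995.

[19] M. Müller. The biharmonic Alt–Caffarelli problem in 2D. arXiv:2001.04914, 2020.

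[20] S. Müller and V. Šverák. Convex integration for Lipschitz mappings and counterexamples to regularity. *Annals of Mathematics*, 157:715–742, 2003.

[21] S. I. Pohozaev. Eigenfunctions of the equation $\Delta u+\lambda f(u)=0$. *Soviet Mathematics Doklady*, 6:1408–1411, 1965.

[22] J.-P. Raymond and H. Zidani. Hamiltonian Pontryagin's principles for control problems governed by semilinear parabolic equations. *Applied Mathematics and Optimization*, 39:143–177, 1999.

[23] D. Wachsmuth. A numerical solution approach for non-smooth optimal control problems based on the Pontryagin maximum principle. arXiv:2406.19010, 2024.
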